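\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\F{\mathcal F}
\def\PP{\mathcal P}
\def\eps{\varepsilon}

\begin{document}

\title{\textbf{Trading Down: What Is a Transition Graph Worth to a Monopolist?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks how much a monopolist can earn when she never has a trading-up opportunity. She rents out varieties that all buyer types rank alike, and both downgrades and exit are irreversible. Let $K$ be the discounted number of purchase histories that the transition graph admits. For suitable, highly dispersed value distributions, a seller without commitment earns almost $K$ times the static monopoly profit in \emph{every} Perfect Bayesian Equilibrium, although the varieties are nearly identical. As differentiation vanishes, no larger multiple is possible, even with commitment to prices. With an infinite horizon and discount factor $\delta$, $K$ is the Katz centrality of the initial state, and $K/\delta$ is a ceiling for any degree of differentiation. If all downgrades among $n$ varieties are admissible, then $K=\Delta^n$, where $\Delta=1/(1-\delta)$ is the multiple earned by repeating the static optimum.
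\end{abstract}

\section{Introduction}

A monopolist who cannot commit is tempted to cut prices for consumers who have not yet bought \citep{Coase}. The temptation disappears if non-buyers leave for good, and the seller of a single rental good then earns the static monopoly profit in each period \citep{Tirole}. \citet{BEL} place both cases in one framework, in which a graph specifies how the buyer may move between varieties and the outside option. They trace pricing dynamics to \emph{trading-up opportunities}, that is, to admissible moves toward a state that the buyer values more. Their Proposition~1 asserts that, if the static optimum leaves no such opportunity, every equilibrium yields the repeated static monopoly profit.

Their framework contains a class of games that has apparently not been examined: the buyer starts with the best variety and can only move down. Think of a subscriber who may give up a legacy plan for a lesser one, or cancel, but can never return. In these games there is no trading-up opportunity at any history. This paper asks how much the seller can earn in them, and how the answer depends on the graph.

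A small example shows that there is something to determine. There are two periods, a discount factor $\delta<1$, and nonnegative prices. The buyer starts with variety $a$ and may downgrade to $b$ or exit. His per-period values $(v_a,v_b)$ are $(1,0)$, $(2,2)$, or $(6,4)$, with probabilities $3/5$, $1/5$, and $1/5$. The static monopoly profit is $6/5$. Suppose the seller opens with $p_a=1-\eps$ and $p_b=1-2\eps$, for small $\eps$. The low type keeps $a$. So does the high type, since downgrading costs him almost $2$ today and brings a rent of at most $2$ tomorrow. Among those who keep $a$, the seller can then earn $6/5$ from the high type alone, and any prices that leave a rent to the middle type earn less. The middle type therefore takes the discount on $b$. In the second period the seller charges $6$ after $a$ and $2$ after $b$. Hence she earns at least $1+8\delta/5$ in any equilibrium. For $\delta>1/2$, this exceeds the repeated static monopoly profit $6(1+\delta)/5$.

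In the example, the downgrade creates no surplus. It pays because it creates a second purchase history, at which a second price can be charged. We show that, in the extreme, \emph{each} purchase history is worth the \emph{entire} static monopoly profit. Let $K$ be the discounted number of purchase histories at which the seller can be called on to set prices.

There are three results. \emph{First}, as the varieties become close substitutes, no pricing strategy earns more than about $K$ times the static monopoly profit, even under commitment. \emph{Second}, and this is the main result, the ceiling is approached without commitment. For every graph of this kind, every horizon, and every discount factor, there is a value distribution with nearly identical varieties under which every Perfect Bayesian Equilibrium (PBE) yields almost $K$ times the static monopoly profit. The distribution is highly dispersed, but it can be atomless with convex support, as \citet{BEL} require. \emph{Third}, with an infinite horizon, $K$ is the centrality of the initial state in the sense of \citet{Katz} and \citet{Bonacich}, and it gives the largest profit multiple up to a factor $1/\delta$ for any degree of differentiation. It follows that Proposition~1 of \citet{BEL} needs further assumptions as soon as one downgrade is admissible.

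The paper is related to several strands of work. \citet{Board} and \citet{Nava} study how outside options and multiple durable varieties protect a seller from Coasian forces. \citet{Rochet} show that a committed seller of two goods can gain from changing prices over time. \citet{Briest} and \citet{HartNisan} show that lotteries can beat deterministic prices by an unbounded factor (see also \citealp{Psomas}). We borrow their device of placing types at widely separated scales, with masses inversely proportional to scale. Their seller commits to a menu, whereas ours posts spot prices to a buyer who can always quit. Without commitment, the ratchet effect usually makes purchase histories hard to exploit \citep{HartTirole,Doval,Banchio}, although the last of these papers has examples to the contrary. With finitely many buyers whose values are known, particular equilibria can exceed the static monopoly profit \citep{Bagnoli,Berbeglia}. \citet{Whitmeyer} obtains almost full surplus extraction in every equilibrium with sufficiently many independently valued goods, which matches what a static bundle price achieves. We are not aware of an earlier result that determines the attainable profit multiple from the transition graph, or that forces an arbitrarily large gain over repeated static pricing in all equilibria with two varieties.

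Section~\ref{sec-setup} presents the model. Section~\ref{sec-analysis} contains the results, Section~\ref{sec-examples} gives examples, and Section~\ref{sec-conclusion} concludes.

\section{Setup}\label{sec-setup}

We use the model of \citet{BEL}, with any number $n$ of varieties. A seller with zero cost faces one buyer with unit demand in periods $t=1,\dots,T$, where $T\le\infty$. Both are risk neutral and discount by $\delta\in(0,1)$. Let $\Delta=\sum_{t=1}^T\delta^{t-1}$. The buyer's value profile $v\in[0,1]^n$ is fixed and private, with distribution $\F$ and support $V\ne\{0\}$. The states are the varieties $1,\dots,n$ and an outside option $o$ of value zero. The transition graph $\Gamma$ specifies the set $\Gamma(j)$ of varieties accessible from variety $j$.

\begin{definition}[\textbf{Trading-down game}]
A trading-down graph has initial state $n$, an absorbing outside option that is accessible from every variety, and $j\in\Gamma(j)\subseteq\{1,\dots,j\}$ for all $j$. A trading-down game consists of such a graph and a distribution with $v_1\le\dots\le v_n$ on $V$.
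\end{definition}

All varieties are thus rentals, and no type can ever move to a state that he values more. We say that \emph{differentiation is at most} $\zeta$ if $v_n-v_1\le\zeta v_n$ on $V$. For $\zeta=1$ this is no restriction.

\subsection{Prices, histories, and solution concept}

In each period, the seller posts a price for each accessible variety from a closed set $\PP\subseteq[\psi,1]$, where $\psi<0$ and $0\in\PP$. This covers the interval used by \citet{BEL} as well as finite price grids. The buyer then chooses an accessible state. A history $h$ lists past prices and choices, and $(h,p)$ adds the current prices. Strategies are measurable and may be mixed.

Given strategies, the \emph{cohort} $\mu_h$ is the measure obtained from $\F$ by weighting each type with the probability that he makes the choices in $h$ when facing the prices in $h$. Its mass is $|\mu_h|$. Let $U_h(v)$ be the best continuation payoff of a buyer with values $v$ against the seller's strategy. It is defined for all $v\ge0$. Let $\rho_h(v)$ be the expected future payment of type $v$, and let $\Pi(h)=\int\rho_h\,d\mu_h$. Payoffs are discounted to the current period, the same notation applies at $(h,p)$, and $\Pi$ is the profit at the initial history.

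In a PBE, both players act optimally at every history. The seller's belief is $\mu_h/|\mu_h|$ whenever $\mu_h\ne0$, including after her own deviations, and is otherwise unrestricted. We impose no stationarity or other refinement. In a PBE, $\Pi(h)\ge0$ and $\Pi(h)\ge\Pi(h,p)$ for all $p$, with equality for almost every $p$ that the seller uses.

\begin{lemma}[\textbf{Existence}]\label{lem-exist}
A trading-down game has a PBE if (i) $V$ and $\PP$ are finite, or (ii) $T=2$, $\PP=[\psi,1]$, and $\F$ has a density.
\end{lemma}

We do not prove existence in other cases. There, our bounds apply to whatever equilibria exist.

\subsection{Static benchmarks and purchase histories}

Let $\pi^m$ be the static monopoly profit when all varieties are on offer at unrestricted prices. For a measure $\mu$, define the \emph{revenue curve} $R_\mu(y)=y\,\mu(\{v_n\ge y\})$. The best uniform price earns $\pi^u=\sup_yR_\F(y)\le\pi^m$.\footnote{If only the varieties in $\Gamma(n)$ are on offer, the static profit lies between $\pi^u$ and $\pi^m$. All results therefore hold for that benchmark too.}

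Let $N_t$ be the number of admissible sequences of $t$ choices that avoid the outside option, with $N_0=1$. Define
\[
K=\sum_{t=1}^T\delta^{t-1}N_{t-1},\qquad \bar K=\sum_{t=1}^T\delta^{t-1}N_t .
\]
Both are finite because $N_t$ grows polynomially. For continuation games, let $K_j^t(\zeta)$ be the bounded solution of
\begin{equation}\label{eq-K}
K_j^t(\zeta)=1+\zeta\big(|\Gamma(j)|-1\big)+\delta\sum_{k\in\Gamma(j)}K_k^{t+1}(\zeta),
\end{equation}
with $K_j^{T+1}(\zeta)=0$ if $T<\infty$, and write $K_j^t=K_j^t(0)$. The solution is affine in $\zeta$, and $K_n^1(\zeta)=K+\zeta(\bar K-K)$.

\section{Analysis}\label{sec-analysis}

We first bound the profit from any pricing strategy. We then show that equilibrium forces the seller close to this bound for suitable distributions. Proofs are in the Appendix.

\subsection{A ceiling on profit}

\begin{lemma}[\textbf{Profit from a cohort}]\label{lem-bound}
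Consider a trading-down game with differentiation at most $\zeta$, any seller strategy, and a buyer strategy that is optimal at every history. Let $h$ be a period-$t$ history in state $j\neq o$, and let $M=\sup_yR_{\mu_h}(y)$. Then:
\begin{itemize}
\item[(i)] $\Pi(h)+U_h(0)\,|\mu_h|\le K_j^t(\zeta)\,M$.
\item[(ii)] If $U_{h,p}(v)>0$ for some $v\in V$, then
\[
\Pi(h,p)\le\big(K_j^t(\zeta)-1\big)M+\sup_{y\le v_n}R_{\mu_h}(y).
\]
\end{itemize}
\end{lemma}

The proof compares the buyer with a fictitious consumer who has the single value $v_n$ and may follow all branches of the price tree at once. This consumer pays at least as much as the buyer, and each unit offered to him yields at most $M$. Part~(ii) says that leaving any rent to a low type uses up a whole unit at a price that this type can afford.

\begin{proposition}[\textbf{Ceiling}]\label{prop-ceiling}
In a trading-down game with differentiation at most $\zeta$,
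\[
\Pi\le\big[K+\zeta(\bar K-K)\big]\pi^u\le\bar K\pi^m .
\]
This holds in any PBE, and also if the seller commits to a pricing strategy.
\end{proposition}

\subsection{Pricing without commitment}

The ceiling looks generous. It lets the seller collect the monopoly profit of the whole market from each cohort separately, although the cohorts partition the market and the buyer chooses which one to join. Nevertheless, the constant $K$ cannot be improved, even in the seller's worst equilibrium.

\begin{proposition}[\textbf{One monopoly profit per history}]\label{prop-main}
Fix a trading-down graph, $T\le\infty$, $\delta\in(0,1)$, and $\eps>0$. There are a distribution $\F$ with ordered values and differentiation at most $\eps$, and a finite set $\PP_0\subset[0,1]$, such that for every price set $\PP\supseteq\PP_0$, every PBE satisfies
\[
\Pi\ge(K-\eps)\,\pi^m .
\]
The distribution can be chosen to have finite support, or to have a density and convex support.
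\end{proposition}

To see the idea, place types at widely separated scales, so that each scale alone is worth about $\pi^m$. One price can exploit only one scale, but different cohorts can be charged at different scales. The seller would like to send to each accessible variety a population that is rich enough to be split again later. She can keep low scales away from the better varieties by charging more for them. The difficulty is that high scales may follow the low ones downward in the hope of future rents, and she cannot promise that there will be none.

Two observations overcome this. First, continuation payoffs are convex in values. Over a long enough range of scales there is therefore a stretch on which they are almost proportional to scale. On that stretch choices are governed by relative values, so some rich population moves as a whole. Second, if such a population reaches a variety, and is slightly more profitable than all types at lower scales, Lemma~\ref{lem-bound}(ii) implies that the seller leaves those types no rent there. They then have no reason to downgrade to that variety if they can easily afford a better one. Each unintended destination can thus capture at most one population, and a few spare populations suffice.

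The argument bounds the payoff from a deviation, which is why it applies to all equilibria. Together with Proposition~\ref{prop-ceiling}, it shows that commitment to prices is almost worthless for these distributions, even though repeating the static optimum can be far from optimal.

\subsection{The value of a transition graph}

Fix a trading-down graph, $T$, and $\delta$. Let $K^*(\zeta)$ be the supremum of $\Pi/\pi^m$ over trading-down games with differentiation at most $\zeta$, price sets, and PBE. Let $A$ be the adjacency matrix of the varieties, loops included. Let $\gamma_r$ be the number of admissible chains of $r$ strict downgrades between varieties that start at $n$, with $\gamma_0=1$.

\begin{proposition}[\textbf{Value of the graph}]\label{prop-value}
For every trading-down graph and $\zeta\in(0,1]$:
\begin{itemize}
\item[(i)] $K\le K^*(\zeta)\le K+\zeta(\bar K-K)$. In particular, $K^*(\zeta)\to K$ as $\zeta\downarrow0$.
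\item[(ii)] If $T=\infty$, then $K\le K^*(\zeta)\le(K-1)/\delta$, and
\[
K=\big[(I-\delta A)^{-1}\mathbf 1\big]_n=\Delta\sum_{r=0}^{n-1}\gamma_r(\Delta-1)^r .
\]
\item[(iii)] If $T\ge2$, then $K^*(\zeta)=\Delta$ if and only if $\Gamma(n)=\{n\}$.
\end{itemize}
\end{proposition}

By part~(ii), as $\delta\to1$ the value of the graph is asymptotic to $\gamma_d\Delta^{d+1}$, where $d$ is the largest number of successive downgrades. By part~(iii), the one-variety setting of \citet{Tirole} is the only trading-down setting in which the repeated static monopoly profit is a ceiling for all distributions.

\section{Examples}\label{sec-examples}

Table~\ref{tab} evaluates $K$ for several graphs. With two varieties and $\delta=0.9$, repeating the static optimum yields $10\pi^m$. For suitable distributions every PBE yields more than $99\pi^m$, and no trading-down game on this graph yields more than $110\pi^m$. With two varieties and two periods, $K=1+2\delta$. By Lemma~\ref{lem-exist}(ii), this last case gives a counterexample to Proposition~1 of \citet{BEL} under their assumptions on prices and distributions.

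\begin{table}[h]
\centering
\caption{The profit multiple $K$ for $T=\infty$}\label{tab}
\begin{tabular}{ll}
\toprule
Admissible downgrades & $K$\\
\midrule
None (positive selection) & $\Delta$\\
From $n$ to any variety, none thereafter & $\Delta\,[1+(n-1)(\Delta-1)]$\\
One step at a time & $\Delta\sum_{r=0}^{n-1}(\Delta-1)^r$\\
All & $\Delta^n$\\
\bottomrule
\end{tabular}
\end{table}

Two features of our distributions are unavoidable in kind. The first is dispersion. If $v_n\in[\underline v,\bar v]$ with $\underline v>0$, then $\Pi\le\Delta\,\mathbb E[v_n]\le\Delta\pi^u\,(1+\ln(\bar v/\underline v))$, so large gains require values that span many orders of magnitude. Our construction uses far more dispersion than this bound demands. The second is some differentiation. If the varieties are exactly identical, the problem is one-dimensional and $\Pi\le\Delta\pi^m$ \citep{Riley}. For $T\geq2$, the value of a graph with $\Gamma(n)\neq\{n\}$ is therefore discontinuous at $\zeta=0$.

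\section{Conclusion}\label{sec-conclusion}

A seller who can never trade the buyer up may still gain a great deal from dynamic pricing, because the timing and direction of downgrades sort buyers. For nearly identical rental varieties, the largest possible profit is one static monopoly profit per purchase history. Suitable distributions deliver almost this amount in every equilibrium.

Several questions remain. For strongly differentiated varieties, we have located the value of a graph only between $K$ and $\bar K$. Our lower bound uses the absence of cycles, and both bounds use free and irreversible exit. It would be useful to know what replaces the count of histories when upgrades or durable varieties are present.

\begin{thebibliography}{99}\small
\bibitem[Bagnoli et~al.(1989)]{Bagnoli} Bagnoli, M., S. Salant, and J. Swierzbinski (1989). Durable-goods monopoly with discrete demand. \emph{Journal of Political Economy} 97.
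\bibitem[Banchio and Yang(2021)]{Banchio} Banchio, M., and F. Yang (2021). Dynamic pricing with limited commitment. arXiv:2102.07742.
\bibitem[Berbeglia et~al.(2014)]{Berbeglia} Berbeglia, G., P. Sloan, and A. Vetta (2014). The effect of a finite time horizon in the durable good monopoly problem with atomic consumers. arXiv:1409.7979.
\bibitem[Board and Pycia(2014)]{Board} Board, S., and M. Pycia (2014). Outside options and the failure of the Coase conjecture. \emph{American Economic Review} 104.
\bibitem[Bonacich(1987)]{Bonacich} Bonacich, P. (1987). Power and centrality: A family of measures. \emph{American Journal of Sociology} 92.
\bibitem[Briest et~al.(2009)]{Briest} Briest, P., S. Chawla, R. Kleinberg, and S.~M. Weinberg (2009). Pricing randomized allocations. arXiv:0904.2400.
\bibitem[Buehler et~al.(2021)]{BEL} Buehler, S., N. Eschenbaum, and S. Lenhard (2021). Dynamic monopoly pricing with multiple varieties: Trading up. arXiv:2108.07146. Numbering refers to the three-author version.
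\bibitem[Chawla et~al.(2007)]{CHK} Chawla, S., J. Hartline, and R. Kleinberg (2007). Algorithmic pricing via virtual valuations. \emph{ACM Conference on Electronic Commerce}.
\bibitem[Coase(1972)]{Coase} Coase, R. (1972). Durability and monopoly. \emph{Journal of Law and Economics} 15.
\bibitem[Doval and Skreta(2021)]{Doval} Doval, L., and V. Skreta (2021). Purchase history and product personalization. arXiv:2103.11504.
\bibitem[Fudenberg and Levine(1983)]{FL} Fudenberg, D., and D. Levine (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{Journal of Economic Theory} 31.
\bibitem[Hart and Tirole(1988)]{HartTirole} Hart, O., and J. Tirole (1988). Contract renegotiation and Coasian dynamics. \emph{Review of Economic Studies} 55.
\bibitem[Hart and Nisan(2019)]{HartNisan} Hart, S., and N. Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183.
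\bibitem[Katz(1953)]{Katz} Katz, L. (1953). A new status index derived from sociometric analysis. \emph{Psychometrika} 18.
\bibitem[Kreps and Wilson(1982)]{KW} Kreps, D., and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50.
\bibitem[Nava and Schiraldi(2019)]{Nava} Nava, F., and P. Schiraldi (2019). Differentiated durable goods monopoly: A robust Coase conjecture. \emph{American Economic Review} 109.
\bibitem[Psomas et~al.(2022)]{Psomas} Psomas, A., A. Schvartzman, and S.~M. Weinberg (2022). On infinite separations between simple and optimal mechanisms. arXiv:2205.13039.
\bibitem[Riley and Zeckhauser(1983)]{Riley} Riley, J., and R. Zeckhauser (1983). Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics} 98.
\bibitem[Rochet and Thanassoulis(2019)]{Rochet} Rochet, J.-C., and J. Thanassoulis (2019). Intertemporal price discrimination with two products. \emph{RAND Journal of Economics} 50.
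\bibitem[Tirole(2016)]{Tirole} Tirole, J. (2016). From bottom of the barrel to cream of the crop: Sequential screening with positive selection. \emph{Econometrica} 84.
\bibitem[Weitzman(1979)]{Weitzman} Weitzman, M. (1979). Optimal search for the best alternative. \emph{Econometrica} 47.
\bibitem[Whitmeyer(2026)]{Whitmeyer} Whitmeyer, M. (2026). More goods means more commitment. arXiv:2610.18581.
\end{thebibliography}

\appendix
\section{Proofs}

When a history $h$ and prices $p$ are fixed, $h_k=(h,p,k)$ denotes the history after the buyer chooses variety $k$. We then write $\mu_k$, $U_k$, and $\rho_k$ for the objects at $h_k$, and $z_k=U_k(0)\ge0$ for the value of future subsidies. The payoff from choosing $k$ is
\[
W_k(v)=v_k-p_k+\delta U_k(v).
\]
It is a supremum, over the buyer's plans, of affine functions of $v$. The gradient $\chi$ of each of these is the plan's expected discounted consumption, and so
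\begin{equation}\label{eq-chi}
\chi\ge0,\qquad \chi_k\ge1,\qquad \chi_l=0\ \text{ for } l>k,\qquad \textstyle\sum_l\chi_l\le\Delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem-exist}}

(i) Finite games with perfect recall have sequential equilibria \citep{KW}, and so do their discounted infinite-horizon counterparts \citep{FL}. These are PBE in our sense.

(ii) Let the buyer break ties in period~2 in favor of the highest payment. His payment is then upper semicontinuous in prices and type. Hence second-period profit is upper semicontinuous in the seller's mixed action and belief, under weak convergence.

Maximal second-period profit is lower semicontinuous in the belief, by a standard discounting argument. Optimal prices can be taken nonnegative. Suppose type $v$ pays $x$ at these prices, and multiply them by $1-\eta$. Adding two incentive constraints shows that every type within sup-distance $\eta^2/2$ of $v$ now pays at least $(1-\eta)(x-\eta)$. Together, the two properties imply that optimality of a mixed action against a belief is preserved under weak limits.

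Fix first-period prices $p$, and let $\sigma=(\sigma_k)_{k\in\Gamma(n)}$ be the second-period mixed actions. Each $W_k(v)$ is continuous in $(p,\sigma)$. By \eqref{eq-chi}, both $W_k$ and $W_k-W_l$ for $l<k$ are strictly increasing in $v_k$, so first-period ties have probability zero. The cohorts $\mu_k(p,\sigma)$ are therefore continuous in total variation. Profit against a measure with a density is continuous in prices. For $\eta>0$, the Fan--Glicksberg fixed point theorem thus gives a $\sigma$ with each $\sigma_k$ optimal against $\mu_k(p,\sigma)+\eta\F$. Normalize these measures and let $\eta\to0$ along a subsequence. We obtain $\sigma$ and beliefs $\nu_k$ such that $\sigma_k$ is optimal against $\nu_k$ and $\mu_k=|\mu_k|\nu_k$.

The set of all triples $(p,\sigma,\nu)$ with these two properties is compact, and total profit is continuous on it. Let the seller play according to a maximizing triple, and follow any other $p$ by a measurable selection from the set. This is a PBE. \qed

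\subsection{Proof of Lemma~\ref{lem-bound} and Proposition~\ref{prop-ceiling}}

We compare the buyer with a one-dimensional consumer, in the spirit of \citet{CHK}. For a finite measure $Q$ on $[0,\infty)$, let
\[
u_Q(\theta)=\int(\theta-y)^+\,dQ(y),\qquad \rho_Q(\theta)=\int_{[0,\theta]}y\,dQ(y).
\]
These are the utility and the payment of a consumer with value $\theta$ who is offered $Q(dy)$ units at price $y$.

An entry fee $f\ge0$ can be absorbed into $Q$ by means of a reservation value, as in \citet{Weitzman}. For $Q\ne0$, let $y^*\ge0$ be the smallest solution of $u_Q(y^*)=f$, and let $Q^f$ be the image of $Q$ under $y\mapsto\max\{y,y^*\}$. Set $0^f=0$. Then $Q^f$ has the same mass as $Q$, and whenever $u_Q(\theta)\ge f$,
\begin{equation}\label{eq-fee}
u_{Q^f}(\theta)=u_Q(\theta)-f,\qquad \rho_{Q^f}(\theta)=\rho_Q(\theta)+f,\qquad Q^f[0,\theta]=Q[0,\theta].
\end{equation}
Let $\iota$ be the unit mass at zero.

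Suppose first that $T<\infty$. We claim that at every period-$t$ history in state $j$, before or after prices are posted, there is a measure $Q$ of mass at most $K_j^t(\zeta)$ such that
\begin{equation}\label{eq-claim}
U(v)-z\le u_Q(v_n)\quad\text{and}\quad \rho(v)+z\le\rho_Q(v_n)\qquad\text{for all } v\in V,
\end{equation}
where $z=U(0)$. After period $T$, take $Q=0$. The claim before prices follows from the claim after prices by averaging over the seller's mixed action, since the construction below is measurable in the history.

So consider $(h,p)$, and let $Q_k$ be the measure at $h_k$. We have $z=\max\{0,\max_k(\delta z_k-p_k)\}$. Put $f_k=z+p_k-\delta z_k\ge0$, so that
\[
W_k(v)-z=v_k-f_k+\delta\big(U_k(v)-z_k\big).
\]
Let $l\in\Gamma(j)$ minimize $f_k$, and define
\[
B_l=\delta Q_l,\qquad B_k=(\zeta\iota+\delta Q_k)^{f_k-f_l}\ \ (k\ne l),\qquad Q=\Big(\iota+\sum_{k\in\Gamma(j)}B_k\Big)^{f_l}.
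\]
By \eqref{eq-K}, $Q$ has mass at most $K_j^t(\zeta)$.

Fix $v\in V$ and write $\theta=v_n$. If exit is optimal for $v$, then $U(v)=z=0$, and exit involves no payment, so \eqref{eq-claim} holds for this choice. Suppose instead that variety $k$ is optimal. If $k\ne l$, then $W_k(v)\ge W_l(v)$, $U_l(v)\ge z_l$, and $v_k-v_l\le\zeta\theta$ together give $\zeta\theta+\delta u_{Q_k}(\theta)\ge f_k-f_l$. By \eqref{eq-fee},
\[
u_{B_k}(\theta)\ge\delta u_{Q_k}(\theta)-f_k+f_l,\qquad \rho_{B_k}(\theta)=\delta\rho_{Q_k}(\theta)+f_k-f_l .
\]
Both relations are trivial for $k=l$. Therefore
\[
0\le U(v)-z\le\theta-f_k+\delta u_{Q_k}(\theta)\le\theta+\sum_{k'}u_{B_{k'}}(\theta)-f_l .
\]
So \eqref{eq-fee} also applies to the fee $f_l$. It shows that the last expression equals $u_Q(\theta)$, that
\[
\rho_Q(\theta)\ge f_k+\delta\rho_{Q_k}(\theta)\ge p_k+\delta\rho_k(v)+z,
\]
and that $Q[0,\theta]\ge1$. Averaging over the buyer's optimal choices proves \eqref{eq-claim}.

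Integrating \eqref{eq-claim} over the cohort, Fubini's theorem shows that profit plus $z|\mu_h|$ is at most $\int R_{\mu_h}\,dQ$. This gives (i). If $U_{h,p}(v)>0$, some variety is optimal for $v$, so $Q[0,v_n]\ge1$. This gives (ii).

If $T=\infty$, start the induction in a late period $D$ with $Q=\Delta\iota$, noting that $\Delta\le K_j^D(\zeta)$. There the first inequality in \eqref{eq-claim} holds. The second holds up to an error $\Delta$, because $\rho(v)+z\le\rho(v)+U(v)\le\Delta$. Only the first inequality was used to invoke \eqref{eq-fee}. The induction therefore goes through with an error $\delta^{D-t}\Delta$ in the second, and we let $D\to\infty$ in the resulting profit bounds.

Proposition~\ref{prop-ceiling} is part (i) at the initial history. \qed

\medskip
Applying the same bound with $T=1$ and all varieties accessible gives
\begin{equation}\label{eq-static}
\pi^m\le\big(1+(n-1)\zeta\big)\pi^u .
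\end{equation}

\subsection{Proof of Proposition~\ref{prop-main}}

Multiplying all values and prices by one constant, and $\F$ by another, changes neither the equilibria nor $\Pi/\pi^m$. We therefore work with finite measures of bounded support and bounded price sets, and normalize at the end. Put
\[
\Lambda=\max_jK_j^1(1),\qquad c_k=(2\Delta)^{k-n},\qquad e(s)=(1+sc_1,\dots,1+sc_n).
\]
For $\zeta\le1$ we have $K_j^t(\zeta)\le\Lambda$ and $K_j^t(\zeta)\le K_j^t+\zeta\Lambda$.

\paragraph{Patterns.}
A \emph{pattern} is a finite list of entries $(w_i,s_i)\in(0,1)^2$, $i=1,\dots,J$. We call $w_i$ the \emph{weight} and $s_i$ the \emph{slope}. For large $L$, the \emph{cell} of entry $i$ is
\[
C_i=\{v:\|v-L^ie(s_i)\|_\infty\le1\}.
\]
An \emph{$L$-realization} of the pattern is a game in which:
\begin{itemize}
\item $\F$ is concentrated on the convex hull of the cells;
\item $\F(C_i)=w_iL^{-i}$, and the mass outside the cells is at most $L^{-J-1}$;
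\item the price set contains $0$ and $L^i-2$ for $i=1,\dots,J$.
\end{itemize}
The pattern is always held fixed as $L\to\infty$, and $o(\cdot)$ and $O(\cdot)$ refer to this limit.

Suppose all slopes are below $\zeta<1$. For large $L$, the cells are disjoint, values in $C_i$ lie in $[L^i-1,3L^i]$, and every realization has ordered values and differentiation at most $\zeta$. Let $Y_i=(1+s_i)L^i+1$ be the highest value in $C_i$, with $Y_0=0$. Later cells and the mass outside the cells together weigh $O(L^{-i-1})$. So for every $\mu\le\F$,
\begin{equation}\label{eq-curve}
R_\mu(y)\le(1+\zeta)L^i\mu(C_i)+o(1)\qquad\text{uniformly for } y\in(Y_{i-1},Y_i].
\end{equation}
In particular, $\sup_yR_\mu(y)\le1+\zeta+o(1)$.

Let a pattern $H$ contain a copy of a pattern $G$ as consecutive entries. Consider a sequence of $L$-realizations of $H$ with $L\to\infty$, each with a PBE and a history $h$, on or off the equilibrium path. The copy is \emph{intact at $h$} if $L^i\mu_h(C_i)\to w_i$ for each of its entries $i$.

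We say that $G$ \emph{$\zeta$-secures} $\beta$ at $(t,j)$ if $\liminf\Pi(h)\ge\beta$ for every such $H$ with slopes below $\zeta$ and every such sequence of period-$t$ histories in state $j$ at which the copy is intact. This property is preserved when $\zeta$ or $\beta$ is lowered.

\begin{definition}[\textbf{Securable profit}]
A number $\beta$ is securable at $(t,j)$ if there are $\kappa,\zeta\in(0,1)$ such that, for every nonempty open interval $I\subseteq(0,\zeta)$, some pattern with weights at most $1-\kappa$ and slopes in $I$ $\zeta$-secures $\beta$ at $(t,j)$.
\end{definition}

It is essential that $\kappa$ and $\zeta$ do not depend on $I$. Zero is always securable.

\begin{lemma}[\textbf{Splitting}]\label{lem-split}
Let $t<T$ and $\eps\in(0,1)$. Suppose that $\beta$ is securable at $(t+1,j)$ and that, for each $k\in\Gamma(j)\setminus\{j\}$, every number below $K_k^{t+1}$ is securable at $(t+1,k)$. Then
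\begin{equation}\label{eq-target}
1-\eps+\delta\beta+\delta\sum_{k\in\Gamma(j)\setminus\{j\}}\big(K_k^{t+1}-\eps\big)
\end{equation}
is securable at $(t,j)$.
\end{lemma}

\begin{proof}
\textbf{Construction.}
The pattern $G$ has one \emph{section} for each $k\in\Gamma(j)$, in increasing order of $k$. Each section consists of a single entry of weight $1-\eps$, its \emph{marker}, followed by $n$ \emph{stages}. Number all stages consecutively by $q=1,\dots,\bar q$.

We first fix the constants. Let $\kappa_0=\eps$. Given $\kappa_{q-1}$, set
\[
\beta_{q,j}=\beta,\qquad \beta_{q,l}=K_l^{t+1}-\kappa_{q-1}/2\quad\text{for } l\in\Gamma(j)\setminus\{j\}.
\]
By assumption, $\beta_{q,l}$ is securable at $(t+1,l)$, with some constants $\kappa_{q,l}$ and $\zeta_{q,l}$. Let $\kappa_q=\min\{\kappa_{q-1},\min_l\kappa_{q,l}\}$. Finally, let $\kappa=\kappa_{\bar q}$, and choose $\zeta>0$ below all $\zeta_{q,l}$ such that
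\begin{equation}\label{eq-zeta}
4\zeta\Lambda<\kappa .
\end{equation}

Now let $I\subseteq(0,\zeta)$ be given. Give the markers any slope in $I$. Choose points $\alpha_0<\dots<\alpha_n$ in $I$ with equal spacing $3d$, and let $I_r=(\alpha_{r-1}+d,\alpha_r-d)$ for $r=1,\dots,n$. For each $q$, $r$, and $l\in\Gamma(j)$, choose a pattern $G_{q,r,l}$ with weights at most $1-\kappa_q$ and slopes in $I_r$ that $\zeta$-secures $\beta_{q,l}$ at $(t+1,l)$.

A \emph{block} of stage $q$ lists the patterns $G_{q,r,l}$, for all $r$ and $l$, one after another. Let $\Sigma_q$ be its finite set of slopes. Stage $q$ consists of more than $4n\Delta|\Sigma_q|/(c_1d)$ repetitions of this block. This defines $G$. Its slopes lie in $I$ and its weights are at most $1-\kappa$. Moreover, its entries before stage $q$ have weight at most $1-\kappa_{q-1}$.

\medskip\noindent\textbf{The deviation.}
Take any $H$ with slopes below $\zeta$, and a sequence of realizations, equilibria, and period-$t$ histories $h$ in state $j$ at which a copy of $G$ is intact. Pass to a subsequence along which $\Pi(h)$ tends to its lower limit. We may then take further subsequences freely. Let $i(k)$ be the position in $H$ of the marker of section $k$, and let $i_0$ be that of the first marker. Consider the prices
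\[
p_k=L^{i(k)}-2,\qquad k\in\Gamma(j).
\]
Types in $C_{i_0}$ value the cheapest variety above its price, so they do not exit. Each pays at least $L^{i_0}-2$, and all prices are positive. The seller's optimality at $h$ therefore gives
\begin{equation}\label{eq-dev}
\Pi(h)\ge1-\eps-o(1)+\delta\sum_{k\in\Gamma(j)}\Pi(h_k).
\end{equation}
We bound the continuation profits in four steps.

\medskip\noindent\textbf{Step 1: Future subsidies are negligible.}
We show that, for each $k\in\Gamma(j)$,
\begin{align}
L^i\mu_k(C_i)&\to0\qquad\text{for every } i<i(k),\label{eq-afford}\\
|W_k(0)|&=O(L^{i(k)}).\label{eq-const}
\end{align}
Since $\Pi(h_k)\ge0$, Lemma~\ref{lem-bound}(i) and \eqref{eq-curve} give $z_k|\mu_k|\le3\Lambda$ for large $L$. Suppose some type $v\in C_i$ with $i<i(k)$ chooses $k$. Then $0\le W_k(v)\le\delta z_k-p_k+3\Delta L^i$, so $z_k\ge p_k/2$ for large $L$. Hence $|\mu_k|\le6\Lambda/p_k$, which proves \eqref{eq-afford}.

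Next, some variety $l$ attracts at least a share $1/n$ of the mass $\mu_h(C_{i_0})$, so $z_l=O(L^{i_0})$. For a type $v\in C_{i_0}$ who chooses $l$,
\[
-p_k\le W_k(0)\le W_k(v)\le W_l(v)\le z_l+3\Delta L^{i_0}.
\]
This proves \eqref{eq-const}.

\medskip\noindent\textbf{Step 2: In each stage, some pattern moves as a whole.}
Fix a stage $q$ in section $k$, and let $\Gamma'=\{l\in\Gamma(j):l\le k\}$. For $l\in\Gamma'$, $\theta>0$, and $s\in(0,1)$, define
\[
g_l(\theta,s)=\frac{W_l(\theta e(s))-W_l(0)}{\theta}.
\]
By convexity, $g_l$ is nondecreasing in $\theta$. By \eqref{eq-chi}, it lies in $[1,2\Delta]$ and increases in $s$ at a rate between $c_l$ and $\Delta c_l$. For $l'<l$, the difference $g_l-g_{l'}$ therefore increases in $s$ at a rate of at least $c_l-\Delta c_{l'}\ge c_1$.

The sum $\sum_{l\in\Gamma'}\sum_{s\in\Sigma_q}g_l(\theta,s)$ is nondecreasing in $\theta$ and lies in $[0,2n\Delta|\Sigma_q|]$. Given the number of blocks, there is a block over whose range of scales $L^i$ this sum, and hence each summand, rises by less than $c_1d/2$. Let $\underline\theta$ be the lowest scale of that block.

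For each $r=0,\dots,n$, pick an $l\in\Gamma'$ that maximizes $g_l(\underline\theta,\alpha_r)$. These $n+1$ maximizers are nondecreasing in $r$ and take at most $n$ values. So one variety $l$ is a maximizer at two consecutive points $\alpha_{r-1}$ and $\alpha_r$. Compare it with lower varieties starting from $\alpha_{r-1}$, and with higher ones starting from $\alpha_r$. This gives
\[
g_l(\underline\theta,s)\ge g_{l'}(\underline\theta,s)+c_1d\qquad\text{for all } s\in I_r,\ l'\in\Gamma'\setminus\{l\}.
\]
Pass to a subsequence along which the block, $r$, and $l$ are constant. For every entry $i$ of the copy of $G_{q,r,l}$ in this block, it follows that
\[
g_l(L^i,s_i)\ge g_{l'}(L^i,s_i)+c_1d/2\qquad\text{for all } l'\in\Gamma'\setminus\{l\}.
\]
Since $i>i(k)$, \eqref{eq-chi} and \eqref{eq-const} give $W_{l'}(v)/L^i=g_{l'}(L^i,s_i)+o(1)$, uniformly over $v\in C_i$ and $l'\in\Gamma'$. For large $L$, types in $C_i$ thus strictly prefer $l$ to exit and to every other variety in $\Gamma'$. By \eqref{eq-afford}, a vanishing share of them choose a variety above $k$. So this copy of $G_{q,r,l}$ is intact at $h_l$, and
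\begin{equation}\label{eq-deliver}
\liminf\Pi(h_l)\ge\beta_{q,l}.
\end{equation}
We say that stage $q$ \emph{delivers to} $l$. Taking subsequences stage by stage, we assign one such $l$ to every stage.

\medskip\noindent\textbf{Step 3: A delivery removes the rents of all lower scales.}
Suppose stage $q$ delivers to $l\ne j$. Let $Y$ be the highest value in the last cell before stage $q$. We show that, for large $L$,
\begin{equation}\label{eq-norent}
U_l(v)=0\qquad\text{for all } v\in V \text{ with } v_n\le Y.
\end{equation}
Entries of $H$ before the copy of $G$ satisfy $L^i\mu_l(C_i)\to0$ by \eqref{eq-afford}. Entries of $G$ before stage $q$ have weight at most $1-\kappa_{q-1}$. By \eqref{eq-curve},
\[
\sup_{y\le Y}R_{\mu_l}(y)\le(1+\zeta)(1-\kappa_{q-1})+o(1).
\]
Let $p'$ be any prices at $h_l$ after which some $v\in V$ with $v_n\le Y$ has a positive payoff. By Lemma~\ref{lem-bound}(ii), uniformly in $p'$,
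\begin{align*}
\Pi(h_l,p')&\le(1+\zeta)\big(K_l^{t+1}(\zeta)-\kappa_{q-1}\big)+o(1)\\
&\le K_l^{t+1}-\kappa_{q-1}+2\zeta\Lambda+o(1).
\end{align*}
By \eqref{eq-zeta} and \eqref{eq-deliver}, this is strictly less than $\Pi(h_l)$ for large $L$. The seller therefore uses such prices with probability zero, which proves \eqref{eq-norent}.

\medskip\noindent\textbf{Step 4: Every accessible variety receives a delivery.}
Suppose two stages $q'<q$ of section $k$ deliver to the same $l<k$. Then $l\ne j$, so \eqref{eq-norent} applies to every type $v$ in a cell $C_i$ of stage $q'$. For such a type,
\[
W_k(v)-W_l(v)\ge v_k-v_l-p_k\ge L^is_i(c_k-c_l)-L^{i(k)},
\]
which is positive for large $L$ because $i>i(k)$. So no type of stage $q'$ chooses $l$, a contradiction.

Section $k$ has $n$ stages, and there are fewer than $n$ varieties below $k$. Hence some stage of section $k$ delivers to $k$. By \eqref{eq-deliver}, $\liminf\Pi(h_j)\ge\beta$, and $\liminf\Pi(h_k)\ge K_k^{t+1}-\eps$ for $k\ne j$. Substituting into \eqref{eq-dev} shows that $G$ $\zeta$-secures \eqref{eq-target}.
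\end{proof}

\paragraph{Induction over the graph.}
Let $S_j^t$ be the supremum of the numbers in $[0,K_j^t]$ that are securable at $(t,j)$. We show by induction on $j$ that $S_j^t=K_j^t$ for all $t$. Suppose this holds for all lower varieties, which is vacuous for $j=1$. Letting $\eps\to0$ in Lemma~\ref{lem-split} and using \eqref{eq-K} gives
\[
K_j^t-S_j^t\le\delta\big(K_j^{t+1}-S_j^{t+1}\big)\qquad\text{for } t<T.
\]
If $T=\infty$, these differences lie in $[0,\Lambda]$ and hence vanish. If $T<\infty$, it suffices to show that $S_j^T=1$. A single entry of weight $1-\eps$ secures $1-\eps$ in period $T$: if it has position $i$, the seller sets all prices equal to $L^i-2$.

\paragraph{Completion of the proof.}
Let $\eps'>0$. For every small enough $\zeta$, some pattern $G$ with slopes below $\zeta$ $\zeta$-secures $K-\eps'$ at $(1,n)$. Take $H=G$, which is intact at the initial history. For all large $L$, every PBE of every $L$-realization has $\Pi\ge K-2\eps'$, since otherwise there would be a sequence violating the definition. By \eqref{eq-static} and \eqref{eq-curve}, $\pi^m\le(1+n\zeta)(1+\zeta+o(1))$. Choosing $\eps'$ and $\zeta$ small, and then $L$ large, gives $\Pi\ge(K-\eps)\pi^m$ and differentiation at most $\eps$.

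For finite support, put the mass of each cell at its center. For a density with convex support, spread it uniformly over the cell, and spread mass $L^{-J-1}$ uniformly over the rest of the convex hull, if any. Finally, divide values and prices by $3L^J$ and normalize $\F$. The set $\PP_0$ consists of $0$ and the rescaled prices $L^i-2$. \qed

\subsection{Proof of Proposition~\ref{prop-value}}

(i) The upper bound is Proposition~\ref{prop-ceiling}. For the lower bound, apply Proposition~\ref{prop-main} with $\eps\le\zeta$, finite support, and a finite price set. A PBE exists by Lemma~\ref{lem-exist}(i). Then let $\eps\to0$.

(ii) We have $N_t=[A^t\mathbf 1]_n$, and $A$ is triangular with unit diagonal. So $K=\sum_{t\ge0}\delta^t[A^t\mathbf 1]_n=[(I-\delta A)^{-1}\mathbf 1]_n$. Also $K=1+\delta\bar K$, which together with (i) gives the bounds. Since $K_j^t=K_j$ does not depend on $t$, \eqref{eq-K} becomes
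\[
K_j=\Delta+(\Delta-1)\sum_{k\in\Gamma(j)\setminus\{j\}}K_k .
\]
Expanding this recursion from $j=n$ gives the sum over chains.

(iii) If $\Gamma(n)=\{n\}$, then $K=\bar K=\Delta$. Otherwise $N_1\ge2$, so $K\ge\Delta+\delta$. In both cases the claim follows from (i). \qed

\end{document}
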